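\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{notation}{Notation}[section]
\newtheorem{question}{Question}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{properties}{Properties}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the Optimal Weight Magnitude of ReLU DNNs for Piecewise Linear Functions and Its Application in Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU deep neural networks (DNNs) with $L\ge2$ hidden layers of width $N$ represent all continuous piecewise linear functions on $[0,1]$ with $cN^2L$ segments, although they have only $NL$ neurons. We determine what this costs in the size of the weights. For $1$-Lipschitz functions, weights bounded by $2$ suffice up to $(N-2)L$ segments, whereas from $NL+2$ segments on no bound independent of the grid suffices. Beyond this threshold, the shortest segment length $h$ that weights bounded by $B$ can always resolve satisfies
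\[
\log(1/h)=(1+o(1))\,NL^2\log(NB)
\]
when $L\to\infty$ and there are $o(N^2L)$ segments. The same order holds up to $cN^2L$ segments, and for every $L\ge3$ if $B$ exceeds a fixed power of $N$. Two hidden layers are exceptional: for such $B$ and $P$ segments, the order is $(N^2/P)\log(NB)$. As an application, the derivatives of convex $C^1$ functions with bounded slope are approximated uniformly at the rate $\mathcal O(N^{-2}L^{-1})$ with unrestricted weights, but only at the rate $(NL)^{-1}$ under any weight bound fixed in advance.
\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}
A ReLU network with one input computes a continuous piecewise linear (CPwL) function. With one hidden layer, each breakpoint takes one neuron, and the weights can be read off from the slopes. Deep neural networks (DNNs) are much more economical, since one neuron can create many prescribed breakpoints. The following result of He makes this precise.

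\begin{lemma}[Section 3.3 of \cite{he}]\label{lem:he}
Every CPwL function on $[0,1]$ with at most $N^2L$ segments is represented by a ReLU DNN with $L+1$ hidden layers of width $6N+4$.
\end{lemma}

The grid is arbitrary in this lemma, and \cite{he} uses exponentially close grid points to prove that the number of parameters has the optimal order. On such grids, however, the weights of the construction can be enormous. The best control that we know is due to Ou, Schenkel and B\"olcskei. We quote it without its numerical constants.

\begin{lemma}[Proposition B.3 of \cite{ou}]\label{lem:ou}
There is an absolute constant $C$ such that every CPwL function $f:[0,1]\to[-1,1]$ with $P\le N^2L$ segments, all of length at least $h$, is represented with width $CN$, depth $CL$, and weights bounded by $C(P/h)^{C/L}$.
\end{lemma}

Some growth as $h\to0$ is forced here, because the slopes may be of size $1/h$. For a $1$-Lipschitz function that reason disappears, and the shallow representation has weights at most $2$ on every grid. This raises two questions.

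\begin{question}\label{que:bounded}
Does Lemma~\ref{lem:he} hold for $1$-Lipschitz functions with a weight bound independent of the grid? If not, how many segments can be represented with such a bound?
\end{question}

\begin{question}\label{que:resolution}
Given a width $N$, a depth $L$ and a weight bound $B$, what is the smallest $h$ such that all $1$-Lipschitz CPwL functions with $P$ segments of length at least $h$ can be represented?
\end{question}

Theorem~\ref{thm:main} answers both. For Question~\ref{que:bounded}, the gain from depth is lost entirely: the largest admissible number of segments lies between $(N-2)L$ and $NL+1$. With bounded weights, a network represents one arbitrary breakpoint per neuron. For Question~\ref{que:resolution}, in the range $NL+2\le P\le cN^2L$ we obtain
\begin{equation}\label{eq:answer}
\log\frac1h\asymp
\begin{cases}
NL^2\log(NB), & L\ge3,\\[2pt]
(N^2/P)\log(NB), & L=2,
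\end{cases}
\end{equation}
provided that $L\ge C$ or $B\ge N^C$. The implied constant in the first line tends to $1$ when $L\to\infty$ and $P=o(N^2L)$. In that regime the optimal weights grow like
\[
h^{-(1+o(1))/(NL^2)}\qquad\text{as } h\to0 .
\]
This exponent is smaller than the one supplied by Lemma~\ref{lem:ou} by a factor of order $NL$. It does not depend on $P$ to leading order: the whole price is already due when there is one more breakpoint than there are neurons. Formula \eqref{eq:answer} also separates two depths that have the same order of capacity with unrestricted weights. For $P\asymp N^2$, two hidden layers need weights $h^{-\Theta(1)}$, and three need only $h^{-\Theta(1/N)}$.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:expres} contains the constructions, and Section~\ref{sec:optimal} proves that they are optimal. Section~\ref{sec:approx} gives the application to approximation, and Section~\ref{sec:conclusion} lists what remains open.

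\subsection{Related work}
\paragraph{Exact representation of CPwL functions}
Shen, Yang and Zhang \cite{shen19} interpolate $N^2$ points with two hidden layers of width $\mathcal O(N)$, with some exceptional intervals. Exact representation with the optimal order of parameters is due to Daubechies, DeVore, Foucart, Hanin and Petrova \cite{ddfhp}, and, by a different construction, to He \cite{he}. Yun, Sra and Jadbabaie \cite{yun} prove analogous results for finite data sets. Lower bounds on the number of parameters follow from the shattering results of Sontag \cite{sontag} and Siegel \cite{siegel}. These bounds do not involve the size of the weights.

\paragraph{Size of the weights}
Lemma~\ref{lem:ou}, combined with the exchange of weight magnitude for depth in \cite{ou}, reaches $\log(1/h)$ of order $L\log(NB)$. Nagler \cite[Proposition 4.1]{nagler} gives a simpler proof for polynomially separated grids and uses it to obtain optimal rates for H\"older classes with bounded weights. For one hidden layer, Jentzen and Kr\"oger \cite{jk} show that the parameters can always be chosen bounded in terms of the Lipschitz norm of the function. Petersen, Raslan and Voigtlaender \cite{prv} show that the map from parameters to functions is not inverse stable in the uniform norm. We know of no earlier lower bound on the weights in terms of the grid for targets with bounded slopes.

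\paragraph{Techniques used here}
We borrow several devices. The use of a coarse grid in the first layer, with each later neuron serving every block of that grid, comes from \cite{shen19,ddfhp,he}. Lemma~\ref{lem:hinges} is a variant of the form given to it in \cite{nagler}. Spreading a wide layer over many layers is from \cite{shen20}, channels that carry the input and partial sums are from \cite{ddfhp}, and amplification by duplicated neurons is used in \cite{ou}. Selecting an index by a concave quadratic is a standard property of the moment curve. The new ingredients are the encoding of many length scales in a bounded number of channels, at the cost of one neuron per scale, and the converse statement in Lemma~\ref{lem:scale}.

\section{Notation and preliminary}
\label{sec:notation}
Throughout, $\sigma(x)=\max\{0,x\}$, $N\ge3$ and $B\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Logarithms are natural.

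\begin{notation}
A ReLU DNN with $L$ hidden layers is a function $g$ given by
\[
g^0(x)=x,\qquad g^\ell=\sigma(W^\ell g^{\ell-1}+b^\ell)\quad(\ell=1:L),\qquad g=W^{L+1}g^L+b^{L+1}.
\]
\begin{itemize}
\item $\mathcal N_N^L(B)$ is the set of such functions on $[0,1]$ with at most $N$ neurons in each hidden layer and all weights and biases in $[-B,B]$.
\item $\Pi=\prod_{\ell=1}^{L+1}\|W^\ell\|$ is the product of the layer norms, where $\|\cdot\|$ is the operator norm on $\ell^\infty$. The networks defining $\mathcal N_N^L(B)$ satisfy $\Pi\le B(NB)^L$.
\end{itemize}
\end{notation}

\begin{notation}
For $0<h\le1$, the set $\mathcal A_P(h)$ consists of the $1$-Lipschitz functions $f$ on $[0,1]$ with $f(0)=0$ that are CPwL on some grid with at most $P$ segments, each of length at least $h$. The resolution of the network class is
\[
\mathcal R(P,N,L,B)=\sup\left\{\log(1/h):\ \mathcal A_P(h)\subset\mathcal N_N^L(B)\right\}\in[0,\infty].
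\]
\end{notation}

\begin{properties}\label{pro:basic}
We use the following elementary facts.
\begin{itemize}
\item If $f$ is $\Lambda$-Lipschitz and CPwL on $0=x_0<\dots<x_P=1$, then
\begin{equation}\label{eq:hinge}
f(x)=f(0)+\sum_{i=0}^{P-1}c_i\,\sigma(x-x_i),\qquad |c_i|\le2\Lambda .
\end{equation}
We call the functions $\sigma(x-x_i)$ hinges, and $f(0),c_0,\dots,c_{P-1}$ the coefficients of $f$. Each partial sum $\sum_{i\le k}c_i\sigma(x-x_i)$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[0,1]$.
\item A neuron can be copied to the next layer with weight $1$. Since $g=\sigma(g)-\sigma(-g)$, we also have $\mathcal N_N^L(B)\subset\mathcal N_N^{L+1}(B)$.
\end{itemize}
\end{properties}

\section{Expressive power of ReLU DNNs with bounded weights}
\label{sec:expres}
When there are enough neurons, the standard construction (see \cite{ddfhp}) already has bounded weights.

\begin{proposition}\label{prop:few}
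If $P\le(N-2)L$, then $\mathcal A_P(h)\subset\mathcal N_N^L(2)$ for every $h$.
\end{proposition}
\begin{proof}
Each layer holds the next $N-2$ hinges of \eqref{eq:hinge}, the input $x$, and $1$ plus the partial sum of the earlier hinges. The last two are nonnegative, and all parameters lie in $[-2,2]$.
\end{proof}

For larger $P$ we proceed in three stages. We first split the target into pieces that each live at one length scale. We then assemble these pieces with two or three hidden layers, and finally with many.

\subsection{A special class of functions on geometric grids}
For real $K\ge2$ and an integer $M\ge1$, let $\mathcal T(K,M)$ be the grid with nodes
\[
\tau_{-1}=0,\qquad \tau_l=K^{l-M}\quad(l=0:M).
\]
Let $H_l$ be the CPwL function on this grid that equals $\tau_l$ at $\tau_l$ and vanishes at the other nodes. Then $H_{-1}=0$, and each $H_l$ is nonnegative and $2$-Lipschitz. At any point, at most two of the $H_l$ are nonzero, and their indices are consecutive. An \emph{atom of level} $l\in\{0,\dots,M\}$ is a function
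\[
\sigma(\alpha H_l-\beta H_{l-1}),\qquad 0\le\alpha\le4,\quad 0\le\beta\le4K .
\]
A signed sum is a linear combination with coefficients $\pm1$.

\begin{lemma}\label{lem:atoms}
Let $F$ be a $2$-Lipschitz CPwL function on $[0,1]$ with $F(0)=0$ and at most $n$ breakpoints, all in $[\tau_0,1)$.
\begin{enumerate}
\item $F$ is a signed sum of at most $M+1+2n$ atoms.
\item If $m$ divides $M$, then $F$ is a signed sum of at most $(m+1)n$ atoms of $\mathcal T(K,M)$ and at most $M/m+1$ atoms of $\mathcal T(K^m,M/m)$. The latter have $\beta=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The interpolant $\mathcal IF=\sum_{l=0}^M (F(\tau_l)/\tau_l)H_l$ is a signed sum of $M+1$ atoms. For a breakpoint $t\in(\tau_{l-1},\tau_l)$ of $F$ we have $l\ge1$, and we put
\[
G_t=\min\left\{\frac{\tau_l-t}{\tau_l}H_l,\ \frac{t-\tau_{l-1}}{\tau_{l-1}}H_{l-1}\right\}.
\]
This function vanishes outside $(\tau_{l-1},\tau_l)$. Its only breakpoint in that interval is $t$, with slope jump $-1$. Hence $F-\mathcal IF=-\sum_tc_tG_t$, where $c_t\in[-4,4]$ is the slope jump of $F$ at $t$. By the identity $\min\{a,b\}=a-\sigma(a-b)$, each $|c_t|G_t$ is a difference of two atoms. This proves the first claim.

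The grid $\mathcal T(K^m,M/m)$ has the nodes $0,\tau_0,\tau_m,\tau_{2m},\dots,\tau_M$. The interpolant $\mathcal I'F$ on it is a signed sum of $M/m+1$ of its atoms with $\beta=0$. In
\[
\mathcal IF-\mathcal I'F=\sum_{l=0}^M\frac{(F-\mathcal I'F)(\tau_l)}{\tau_l}H_l
\]
the coefficients lie in $[-4,4]$. They vanish unless $\tau_l$ is interior to a coarse segment with a breakpoint of $F$ in its interior. So at most $(m-1)n$ are nonzero. Adding the $2n$ atoms of $F-\mathcal IF$ proves the second claim.
\end{proof}

All atoms can be recovered from the five $4M^2$-Lipschitz functions
\begin{equation}\label{eq:gamma}
\gamma_r=\sum_{k\equiv r\ (\mathrm{mod}\ 3)}H_k\quad(r=0:2),\qquad
\gamma_3=\sum_kkH_k,\qquad \gamma_4=\sum_kk^2H_k .
\end{equation}

\begin{lemma}\label{lem:five}
Every atom equals $\sigma\big(\sum_{r=0}^4e_r\gamma_r\big)$ for some $e_r$ with $|e_r|\le C(\beta+M^2)$.
\end{lemma}
\begin{proof}
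Let $(\pi_k)$ be the $3$-periodic sequence with $\pi_{l-1}=4-\beta$, $\pi_l=\alpha$ and $\pi_{l+1}=4$. The function $v=\sum_k\big(\pi_k-4(k-l)^2\big)H_k$ is a combination of the $\gamma_r$ with the stated bound. Its coefficients at $k=l-1,l,l+1$ are $-\beta,\alpha,0$, and all others are negative. Where $H_l>0$, we have $v=\alpha H_l-\beta H_{l-1}$. Where $H_l=0$, both sides are nonpositive.
\end{proof}

We now transfer these functions to the grid of a target $f\in\mathcal A_{Jn}(K^{-M})$. Group its segments into at most $J$ \emph{blocks}, each a union of at most $n$ consecutive segments. Let $y(x)$ be the distance from $x$ to the nearest endpoint of a block. Cutting every block into four equal parts gives a grid $\mathcal S$. The space $\Sigma$ of CPwL functions on $\mathcal S$ is spanned by $1$ and at most $4J$ hinges, and it contains $y$.

Let $I$ be the left or right half of a block $Q$, and let $\lambda$ be its length. Then $y$ maps $I$ isometrically onto $[0,\lambda]$. For a CPwL function $v$ on $[0,1]$ with $v(0)=0$, define
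\[
E_Iv(x)=\begin{cases}
v(y(x)), & x\in I,\\
y(x)\,v(\lambda)/\lambda, & x\in Q\setminus I,\\
0, & x\notin Q.
\end{cases}
\]
The operator $E_I$ is linear and does not increase Lipschitz constants. For fixed $x$, the map $v\mapsto E_Iv(x)$ is a nonnegative multiple of a point evaluation. Therefore
\begin{equation}\label{eq:commute}
E_I\sigma(v)=\sigma(E_Iv).
\end{equation}

Let $f_0\in\Sigma$ be the interpolant of $f$ at the endpoints of the half-blocks. Define $F_I$ by $F_I(y(x))=f(x)-f_0(x)$ for $x\in I$, and by $F_I=0$ on $[\lambda,1]$. If $f$ has no breakpoint interior to $I$, then $F_I=0$. Otherwise $\lambda>K^{-M}$, and $F_I$ has at most $n$ breakpoints, all in $[K^{-M},\lambda]$. In both cases Lemma~\ref{lem:atoms} applies to $F_I$. Since $F_I(\lambda)=0$,
\begin{equation}\label{eq:decomp}
f=f_0+\sum_IE_IF_I .
\end{equation}

\subsection{Two and three hidden layers}
One neuron can serve many blocks with moderate weights if the breakpoints it creates have comparable values of $y$.

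\begin{lemma}\label{lem:hinges}
Let the points $z_j$ lie in distinct blocks, all in left halves or all in right halves. Suppose that $\tau\le y(z_j)\le\kappa\tau$ for some $\tau>0$ and $\kappa\ge1$, and let $0\le c_j\le1$. Then
\[
\sum_jc_j\,\sigma(x-z_j)=\sigma(\phi(x))+\psi(x)
\]
for some $\phi,\psi\in\Sigma$ with coefficients bounded by $C(\kappa+J)$.
\end{lemma}
\begin{proof}
Suppose that the $z_j$ increase and lie in the left halves of the blocks $[a_j,a_j+2\lambda_j]$. Put $\phi(x)=c_j(z_j-x)$ on $[a_j,a_j+\lambda_j]$ and $\phi(a_j+\frac32\lambda_j)=0$. Interpolate linearly in between, and extend by constants at both ends. Then $\phi\in\Sigma$ and $|\phi|\le1$.

On $[a_j+\lambda_j,a_j+\frac32\lambda_j]$, the function $\phi$ is nonpositive with slope in $[0,2]$. On $[a_j+\frac32\lambda_j,a_{j+1}]$, which has length at least $\lambda_j/2$, it rises from $0$ to $c_{j+1}y(z_{j+1})\le\kappa\tau\le\kappa\lambda_j$. Thus $\phi$ is $2\kappa$-Lipschitz, and outside $\mathcal S$ the function $\sigma(\phi)$ bends only at the $z_j$, with slope jumps $c_j$. For right halves, the mirror image of this construction has the same properties.

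It follows that $\psi=\sum_jc_j\sigma(\cdot-z_j)-\sigma(\phi)$ belongs to $\Sigma$. It is $(J+2\kappa)$-Lipschitz and $|\psi(0)|\le1$.
\end{proof}

\begin{theorem}\label{thm:shallow}
If $N\ge C$, $B\ge N^{14}$ and $N\le P\le cN^2$, then
\[
\mathcal R(P,N,2,B)\ge c\,\frac{N^2}{P}\log(NB),\qquad
\mathcal R(P,N,3,B)\ge c\,N\log(NB).
\]
\end{theorem}
\begin{proof}
Take $K=\sqrt B$, so that $\log K\asymp\log(NB)$. In both constructions the first layer consists of the hinges of $\Sigma$.

\paragraph{Two hidden layers}
Put $J=\lfloor N/4\rfloor$, $n=\lceil P/J\rceil$ and $M=\lfloor(N-2)/(4n)\rfloor\asymp N^2/P$. Let $f\in\mathcal A_{Jn}(K^{-M})$. Sort its breakpoints $z$ that are not block endpoints by four attributes: the side of the block, the sign of the slope jump, an index $l\in\{1,\dots,M\}$ with $y(z)\in[\tau_{l-1},\tau_l]$, and the rank of $z$ within its block. Lemma~\ref{lem:hinges} applies to each of the $4Mn$ classes with $\kappa=K$. Hence
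\[
f=\sum_{i=1}^{4Mn}\pm2\sigma(\phi_i)+\sigma(\psi)-\sigma(-\psi),
\]
where $\phi_i,\psi\in\Sigma$ have coefficients bounded by $CN(K+N)\le B$. So $f\in\mathcal N_N^2(B)$, and $\mathcal R\ge M\log K$.

\paragraph{Three hidden layers: grouping the atoms}
Put $J=M=n=\lfloor N/250\rfloor$, so that $P\le n^2$, and let $f\in\mathcal A_{n^2}(K^{-n})$. By Lemma~\ref{lem:atoms}, each $F_I$ is a signed sum of at most $4n$ atoms. There are at most $8n^2$ atoms altogether.

Fix a side, a sign and a level $l$. Partition the half-blocks of that side greedily into \emph{bundles}, so that each bundle carries at most $8n$ atoms of that sign and level, and all but one carry at least $4n$. Over all choices of side, sign and level, there are at most $2n+4(n+1)\le10n$ bundles.

\paragraph{Construction of the second layer}
Let $j(I)\in\{1,\dots,n\}$ be the number of the block containing $I$. To a bundle $\mathcal G$ of level $l$ we attach the four functions
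\begin{equation}\label{eq:features}
\sum_{I\in\mathcal G}j(I)^pE_IH_l\quad(p=0:2),\qquad \sum_{I\in\mathcal G}E_IH_{l-1}.
\end{equation}
Each is $2n^2$-Lipschitz and vanishes at $0$. Its breakpoints outside $\mathcal S$ lie on the side of the bundle, and $y$ takes at most three values on them. Apply Lemma~\ref{lem:hinges} with $\kappa=1$ to each value and each sign of the jump. This writes the function as a combination of six neurons $\sigma(\phi)$, $\phi\in\Sigma$, and an element of $\Sigma$, with all coefficients bounded by $Cn^3$. The second layer consists of these neurons and a copy of the first layer. Its width is at most $244n\le N$.

\paragraph{Construction of the third layer}
For an atom $\sigma(\alpha H_l-\beta H_{l-1})$ of $F_I$ carried by $\mathcal G$, put
\[
u=\sum_{I'\in\mathcal G}E_{I'}\Big[\alpha\big(1-(j(I')-j(I))^2\big)H_l-\beta H_{l-1}\Big].
\]
This is a combination of the functions \eqref{eq:features} with coefficients bounded by $CKn^2$. The terms live in distinct blocks, and those with $I'\ne I$ are nonpositive. So $\sigma(u)=E_I\sigma(\alpha H_l-\beta H_{l-1})$ by \eqref{eq:commute}.

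Divide the bundles into $12$ types by side, sign and level modulo $3$. Functions $u$ from different bundles of one type are never nonzero at the same point. Indeed, for equal levels they live in different blocks. For levels $l'\ge l+3$, the indices $l-1,l$ are at distance at least $2$ from $l'-1,l'$. Consequently $\sigma(\sum u)=\sum\sigma(u)$ when we take at most one $u$ from each bundle of a type, and $8n$ neurons produce all atoms of that type.

Together with $\sigma(f_0)$ and $\sigma(-f_0)$, we obtain at most $96n+2\le N$ neurons whose signed sum is \eqref{eq:decomp}. Their weights are bounded by $CKn^6\le B$. So $f\in\mathcal N_N^3(B)$, and $\mathcal R\ge n\log K$.
\end{proof}

\subsection{From three hidden layers to $L$ hidden layers}
To reach the sharp constant, almost every neuron must mark one node $\tau_l$, and almost every layer must also amplify its input by nearly $NB$. Lemma~\ref{lem:five} makes this possible, because only a bounded number of signals have to be carried along.

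\begin{proposition}\label{prop:deep}
There is an absolute constant $C_0$ with the following property. Let $K\ge2$, and let $J,n,M,m,D,L_1,L_2$ be positive integers such that $m$ divides $M$. Put $T=M/m+1+(m+1)n$. If
\begin{equation}\label{eq:conditions}
N\ge13D+\Big\lceil\frac{M+1}{L_1}\Big\rceil,\quad
N\ge44J+3+\Big\lceil\frac{4T}{L_2}\Big\rceil,\quad
(DB)^{L_1}\ge C_0KM^6D,
\end{equation}
then $\mathcal A_{Jn}(K^{-M})\subset\mathcal N_N^{L_1+L_2+3}(B)$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be the list of the ten functions \eqref{eq:gamma} for the grids $\mathcal T(K,M)$ and $\mathcal T(K^m,M/m)$. By Properties~\ref{pro:basic}, each $\gamma\in\Gamma$ has the form
\[
\gamma=\sum_{l=-1}^{M-1}c_{\gamma,l}\,\sigma(\cdot-\tau_l),\qquad |c_{\gamma,l}|\le8M^2 .
\]
Split the indices $l$, in increasing order, into $L_1$ batches of size at most $\lceil(M+1)/L_1\rceil$. Let $\gamma^{(s)}$ be the sum over the first $s$ batches, so that $|\gamma^{(s)}|\le4M^2$. Put $Z=8M^2D$ and $A_s=\frac12(DB)^{s-1}$.

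\paragraph{Layers $1$ to $L_1+2$: computing and amplifying $\gamma(y)$}
The first layer holds $1$ and the hinges of $\Sigma$. For $s=1:L_1$, layer $s+1$ holds $D$ copies of each of the thirteen nonnegative signals
\[
A_s,\qquad A_sx,\qquad A_sy,\qquad A_s\big(1+\gamma^{(s-1)}(y)/Z\big)\quad(\gamma\in\Gamma),
\]
and one \emph{marker} $A_s\sigma(y-\tau_l)$ for each $l$ in batch $s$. The first condition in \eqref{eq:conditions} provides the room.

For $s=1$, parameters bounded by $1$ suffice, since $y$ has coefficients bounded by $2$. To pass from $s$ to $s+1$, put weight $B$ on each of the $D$ copies of a signal. For the signal of $\gamma$, also put the weights $DBc_{\gamma,l}/Z\in[-B,B]$ on the markers. A new marker uses weight $B$ on the copies of $A_sy$ and weight $-B\tau_l$ on the copies of $A_s$. In the same way, layer $L_1+2$ holds $A=\frac12(DB)^{L_1}$ times each of the following: the constant $1$, the hinges of $\Sigma$, and the functions $1+\gamma(y)/Z$.

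\paragraph{Layer $L_1+3$: localization}
Let $I$ be a half of the block $Q$, of length $\lambda$, and let $\gamma\in\Gamma$. The function $u=\gamma(y)-y\,\gamma(\lambda)/\lambda$ is $8M^2$-Lipschitz and vanishes at both ends of $I$. Therefore
\[
w^\pm_{I,\gamma}:=\sigma\big(\pm u-8M^2\operatorname{dist}(\cdot,I)\big)=\mathbf 1_I\,\sigma(\pm u),
\]
and
\begin{equation}\label{eq:local}
E_I\gamma=w^+_{I,\gamma}-w^-_{I,\gamma}+\frac{\gamma(\lambda)}{\lambda}\,y\,\mathbf 1_Q .
\end{equation}
The functions $y$, $y\mathbf 1_Q$ and $\operatorname{dist}(\cdot,I)$ are $1$-Lipschitz elements of $\Sigma$. So the argument of $\sigma$ defining $w^\pm_{I,\gamma}$ is a combination of $1$, the hinges of $\Sigma$ and $1+\gamma(y)/Z$, with coefficients bounded by $CM^2D$. Put $A'=A/(CM^2D)$. With weights bounded by $1$, layer $L_1+3$ can hold $A'$ times each of $1$, the hinges of $\Sigma$ and the $w^\pm_{I,\gamma}$. These are at most $44J+1$ neurons.

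\paragraph{The last $L_2$ layers: summing the atoms}
By the second part of Lemma~\ref{lem:atoms} and by Lemma~\ref{lem:five}, each $F_I$ is a signed sum of at most $T$ terms $\sigma(v)$, where $v$ is a combination of $\Gamma$ with coefficients bounded by $CKM^2$. Fix a side, a sign and $i\le T$. For each half-block $I$ of that side, let $\sigma(v_I)$ be the $i$-th term of that sign, with $v_I=0$ if there is none. Put $\phi=\sum_IE_Iv_I$. The summands live in distinct blocks, so $\sigma(\phi)=\sum_IE_I\sigma(v_I)$ by \eqref{eq:commute}. By \eqref{eq:decomp}, $f-f_0$ is a signed sum of these $4T$ functions $\sigma(\phi)$.

By \eqref{eq:local}, each $\phi$ is a combination of the $w^\pm_{I,\gamma}$ and the hinges of $\Sigma$ with coefficients bounded by $CKM^4$. For $C_0$ large, the third condition in \eqref{eq:conditions} gives $A'\ge CKM^4$. Thus each $\phi$, and also $f_0$, is obtained from layer $L_1+3$ with weights bounded by $1$.

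Each of the last $L_2$ layers holds a copy of layer $L_1+3$, at most $\lceil4T/L_2\rceil$ of the neurons $\sigma(\phi)$, and two neurons that sum the earlier $\sigma(\phi)$ of each sign. The second condition in \eqref{eq:conditions} provides the room. The output layer forms $f$ with weights bounded by $1$.
\end{proof}

\begin{theorem}\label{thm:deep}
For each $0<\eta\le1/100$ there is $C_\eta$ such that, whenever $N,L\ge C_\eta$, $P\le\eta^6N^2L$ and $B\ge1$,
\[
\mathcal A_P(h)\subset\mathcal N_N^L(B)\qquad\text{for}\quad h=(NB)^{-(1-20\eta)NL^2}.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:deep} with
\begin{gather*}
D=J=\lfloor\eta N\rfloor,\qquad n=\lceil P/J\rceil,\qquad m=\lceil\eta^{-2}\rceil,\\
L_2=\lceil\eta L\rceil,\qquad L_1=L-L_2-3,\qquad K=(NB)^{(1-4\eta)L}.
\end{gather*}
Let $M$ be the largest multiple of $m$ that is smaller than $(N-13D)L_1$. Then the first condition in \eqref{eq:conditions} holds. For $N$ and $L$ large in terms of $\eta$, we have $L_1\ge(1-2\eta)L$ and $(1-16\eta)NL\le M\le NL$. Also
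\[
T\le\eta^2NL+1+2\eta^{-2}(2\eta^5NL+1)\le2\eta^2NL .
\]
So the right side of the second condition is at most $52\eta N+4\le N$. Finally, $DB\ge(NB)^{1-\eta}$, which gives
\[
(DB)^{L_1}\ge(NB)^{(1-3\eta)L}\ge KN^{\eta L}\ge C_0KN^7L^6\ge C_0KM^6D .
\]
The claim follows because $K^{-M}\le h$.
\end{proof}

\section{The optimality of the weight bounds}
\label{sec:optimal}
The lower bounds rest on one observation. The input of a neuron has a single value at $x=0$, and this value selects a single length scale. Far below that scale the neuron is affine, and far above it the value is negligible. In both cases the increment of the neuron is, up to a small error, a positively homogeneous function of the increment of its input.

\begin{lemma}\label{lem:scale}
Let $g$ be a ReLU DNN with $U$ hidden neurons in $L$ layers and arbitrary biases. There is a set $X\subset[0,\infty)$ of at most $U$ points with the following property. If $0\le t<t'$ and $(t,t')\cap X=\emptyset$, then
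\[
|g(x)-g(0)-sx|\le L\Pi t\qquad\text{for }0\le x\le t',
\]
where the number $s$ depends only on the network and on $X\cap[0,t]$. In particular, at most $U+1$ values of $s$ occur.
\end{lemma}
\begin{proof}
If $\Pi=0$, then $g$ is constant. Otherwise put $\Lambda_\ell=\prod_{k\le\ell}\|W^k\|>0$. For a neuron $\nu$ in layer $\ell$, let $a_\nu$ be its input at $x=0$, and let $t_\nu=|a_\nu|/\Lambda_\ell$. Take $X=\{t_\nu\}$. For each $\nu$, either $t_\nu\le t$ or $t_\nu\ge t'$. Define
\[
\chi_\nu(z)=\begin{cases}
\sigma(z), & t_\nu\le t,\\
z, & t_\nu>t\text{ and }a_\nu>0,\\
0, & t_\nu>t\text{ and }a_\nu<0 .
\end{cases}
\]
Then
\begin{equation}\label{eq:oneneuron}
|\sigma(a_\nu+z)-\sigma(a_\nu)-\chi_\nu(z)|\le\Lambda_\ell t\qquad\text{for }|z|\le\Lambda_\ell t'.
\end{equation}
Indeed, the left side is at most $|a_\nu|$ in the first case. In the other two cases it vanishes, since $|z|\le|a_\nu|$.

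Let $d^\ell(x)=g^\ell(x)-g^\ell(0)$. For $0\le x\le t'$ we have $\|W^\ell d^{\ell-1}(x)\|_\infty\le\Lambda_\ell t'$. Define a second network without biases by $\tilde d^{\,0}(x)=x$ and $\tilde d^{\,\ell}_\nu=\chi_\nu\big((W^\ell\tilde d^{\,\ell-1})_\nu\big)$. Each $\chi_\nu$ is $1$-Lipschitz, so \eqref{eq:oneneuron} gives
\[
\|d^\ell(x)-\tilde d^{\,\ell}(x)\|_\infty\le\Lambda_\ell t+\|W^\ell\|\,\|d^{\ell-1}(x)-\tilde d^{\,\ell-1}(x)\|_\infty .
\]
By induction the left side is at most $\ell\Lambda_\ell t$. Each $\chi_\nu$ is positively homogeneous, so $W^{L+1}\tilde d^{\,L}(x)=sx$ for all $x\ge0$, with $s$ determined by the $\chi_\nu$. Applying $W^{L+1}$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
For $U\ge1$ and $\rho\ge2$, consider the convex function
\[
f(x)=\frac1{U+1}\sum_{i=0}^U\sigma\big(x-\tfrac12\rho^{-i}\big)\ \in\ \mathcal A_{U+2}\big(\tfrac12\rho^{-U}\big).
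\]
Every ReLU DNN with at most $U$ hidden neurons in $L$ layers that equals $f$ on $[0,1]$ has $\Pi\ge\rho/(6L(U+1))$. Consequently, for $P\ge NL+2$,
\begin{equation}\label{eq:upperR}
\mathcal R(P,N,L,B)\le NL(L+1)\log(NB)+NL\log(13L^2)+\log2 .
\end{equation}
\end{theorem}
\begin{proof}
One of the $U+1$ disjoint intervals $(\rho^{-i-1},\rho^{-i})$, $i=0:U$, misses the set $X$ of Lemma~\ref{lem:scale}. Write $r=\rho^{-i}$ for its right endpoint. Then $|f(x)-sx|\le L\Pi r/\rho$ on $[0,r]$, so
\[
f(r)-2f(r/2)\le3L\Pi r/\rho .
\]
Every hinge of $f$ makes a nonnegative contribution to the left side, and the hinge at $r/2$ contributes $r/(2(U+1))$. This proves the bound on $\Pi$.

Now take $U=NL$ and $\rho=13L^2(NB)^{L+1}$. The networks defining $\mathcal N_N^L(B)$ have $6L(U+1)\Pi\le12L^2(NB)^{L+1}<\rho$. Hence $f\notin\mathcal N_N^L(B)$, which gives \eqref{eq:upperR}.
\end{proof}

The function in Theorem~\ref{thm:lower} is a shallow network with $U+1$ neurons and $\Pi=1$. Saving a single neuron, at any depth, therefore forces $\Pi\to\infty$ as $\rho\to\infty$. The proof uses $f$ only at the points $0$, $\rho^{-i}$ and $\frac12\rho^{-i}$, so the same bound holds for the memorization of at most $2U+3$ samples of a $1$-Lipschitz function.

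With two hidden layers, a stronger bound follows by placing many such clusters side by side.

\begin{theorem}\label{thm:lower2}
Let $P\ge2N+2$ and $q=\lfloor(P-1)/(2N+1)\rfloor$. Then
\[
\mathcal R(P,N,2,B)\le\frac{2N+1}{q}\log(4PN^2B^3)+2\log q .
\]
\end{theorem}
\begin{proof}
Put $\Lambda=NB^3$, $\Delta=4PN\Lambda$ and $\rho=\Delta^{1/q}$. Consider
\[
f(x)=\frac1P\sum_{j=0}^{q-1}\ \sum_{i=1}^{2N+1}\sigma\Big(x-\frac{j+\rho^{-i}}{q}\Big).
\]
Since $\rho-1\ge\log\rho\ge1/q$, we have $f\in\mathcal A_P(q^{-2}\rho^{-2N-1})$. It suffices to show that $f\notin\mathcal N_N^2(B)$. Suppose otherwise. Absorbing the output weights, we can write $f=b+\sum_{k=1}^N\pm\sigma(\phi_k)$, where the $\phi_k$ are $\Lambda$-Lipschitz CPwL functions whose breakpoints lie in a common set $Y$ of at most $N$ points.

Call a breakpoint $z=j/q+d$ of $f$, with $d=\rho^{-i}/q$, \emph{clean} if $(j/q+d/\Delta,\,z]$ misses $Y$. A point $j/q+e$ of $Y$ with $0<e<1/q$ lies in such an interval only for that $j$, and only if $e\le d<\Delta e$. As $\Delta=\rho^q$, it affects at most $q$ breakpoints. So at least $(N+1)q$ breakpoints are clean, and for some $j$ there are $N+1$ clean ones.

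Let $z=j/q+d$ be one of them. All $\phi_k$ are affine near $z$, and $f$ has slope jump $1/P$ there. Hence some $k$ has $\phi_k(z)=0$ and $|\phi_k'(z)|\ge1/(PN)$. This $\phi_k$ is affine on $[j/q+d/\Delta,z]$, so it has no other zero there, and
\[
|\phi_k(j/q+d/\Delta)|\ge\frac{3d}{4PN}>\frac{\Lambda d}{\Delta}.
\]
By the Lipschitz bound, it has no zero in $[j/q,\,j/q+d/\Delta]$ either. Thus $z$ is the first zero of $\phi_k$ in $[j/q,1]$. The $N+1$ clean breakpoints therefore need $N+1$ different indices $k$, which is impossible.
\end{proof}

We can now answer Questions~\ref{que:bounded} and~\ref{que:resolution}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that $\mathcal R=\mathcal R(P,N,L,B)$ has the following properties for all $N\ge3$ and $1\le B<\infty$.
\begin{enumerate}
\item If $P\le(N-2)L$ and $B\ge2$, then $\mathcal R=\infty$. If $P\ge NL+2$, then $\mathcal R<\infty$.
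\item Let $NL+2\le P\le cN^2L$, and suppose that $L\ge C$ or $B\ge N^C$. Then
\[
\mathcal R\asymp NL^2\log(NB)\quad\text{if }L\ge3,\qquad
\mathcal R\asymp\frac{N^2}{P}\log(NB)\quad\text{if }L=2 .
\]
\item For every $\varepsilon>0$ there is $\delta>0$ such that, if $L\ge1/\delta$ and $NL+2\le P\le\delta N^2L$, then
\[
1-\varepsilon\le\frac{\mathcal R}{NL^2\log(NB)}\le1+\varepsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is Proposition~\ref{prop:few} together with \eqref{eq:upperR}. In the other parts, the range of $P$ forces $N>1/c$ or $N>1/\delta$, so $N$ may be assumed large. The third part then follows from Theorem~\ref{thm:deep} and \eqref{eq:upperR}. So does the second part for $L\ge C$, with $\eta=1/100$.

For $3\le L<C$, use \eqref{eq:upperR}, Theorem~\ref{thm:shallow} and $\mathcal N_N^3(B)\subset\mathcal N_N^L(B)$, decreasing $c$ if necessary. For $L=2$, use Theorems~\ref{thm:shallow} and~\ref{thm:lower2}, in which $q\asymp P/N$ and $q\le N$.
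\end{proof}

\section{A new approximation result for ReLU DNNs with bounded weights}
\label{sec:approx}
For H\"older classes in the uniform norm, weights bounded by $1$ achieve the best known rates \cite{nagler}. We now show that the situation changes for the uniform approximation of derivatives. Let
\[
\mathcal F=\{f\in C^1[0,1]:\ f\text{ is convex},\ f(0)=0,\ 0\le f'\le1\}
\]
and
\[
\mathcal E(N,L,B)=\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal N_N^L(B)}\|f'-g'\|_{L^\infty([0,1])},
\]
where $B=\infty$ means that the weights are unrestricted.

\begin{theorem}\label{thm:approx}
For $L\ge2$ we have $\mathcal E(N,L,\infty)\le CN^{-2}L^{-1}$. In contrast, for every $L\ge1$ and every finite $B\ge2$,
\[
\frac1{2(NL+1)}\le\mathcal E(N,L,B)\le\frac1{2(N-2)L}.
\]
\end{theorem}
\begin{proof}
Given $f\in\mathcal F$ and $P$, choose a grid with at most $P$ segments on each of which $f'$ varies by at most $1/P$. Let $g(0)=0$, and on each segment let $g'$ be the mean of the two endpoint values of $f'$. Then $g$ is $1$-Lipschitz and $\|f'-g'\|_{L^\infty}\le1/(2P)$. Proposition~\ref{prop:few} gives the upper bound for finite $B$, which also covers $B=\infty$ when $N<10$. For $N\ge10$ and $B=\infty$, apply Lemma~\ref{lem:he}.

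For the lower bound, let $U=NL$ and $\varepsilon>\mathcal E(N,L,B)$. Fix an integer $m\ge1$ and $\rho>2$, and put $r_i=\rho^{i-m}$ for $i=0:m$. Define $f\in\mathcal F$ by $f'=0$ on $[0,r_0]$ and $f'=i/m$ on $[2r_{i-1},r_i]$, with $f'$ linear in between. Then $|f(r_i)/r_i-i/m|\le2/\rho$.

Choose $g\in\mathcal N_N^L(B)$ with $\|f'-g'\|_{L^\infty}\le\varepsilon$, so that $|g(x)-g(0)-f(x)|\le\varepsilon x$. At least $m+1-U$ of the intervals $(r_i/\rho,r_i)$ miss the set $X$ of Lemma~\ref{lem:scale}. For each such $i$, one of the at most $U+1$ numbers $s$ of that lemma satisfies
\[
\Big|\frac im-s\Big|\le\varepsilon_\rho:=\varepsilon+\frac{2+LB(NB)^L}{\rho}.
\]
Counting the points $i/m$ gives $m+1-U\le(U+1)(2m\varepsilon_\rho+1)$. Letting $\rho\to\infty$ and then $m\to\infty$, we obtain $\varepsilon\ge1/(2(U+1))$.
\end{proof}

Thus no bound $B=B(N,L)$, however fast it grows, gives the rate $N^{-2}L^{-1}$ on the whole class. The next statement shows that the loss occurs only when the modulus of continuity $\omega_{f'}$ of $f'$ decays very slowly.

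\begin{corollary}
If $N,L\ge C$, $B\ge1$ and $f\in\mathcal F$, then
\[
\inf_{g\in\mathcal N_N^L(B)}\|f'-g'\|_{L^\infty([0,1])}\le\frac{C}{N^2L}+\omega_{f'}\big((NB)^{-NL^2/2}\big).
\]
\end{corollary}
\begin{proof}
Let $\eta=1/100$, $P=\lfloor\eta^6N^2L\rfloor$ and $h=(NB)^{-NL^2/2}$. Take the grid from the first paragraph of the preceding proof, and move each point to a nearest node of a uniform grid with mesh size in $[h,2h]$. Each point moves by at most $h$, so $f'$ varies by at most $1/P+2\omega_{f'}(h)$ on each new segment. The function $g$ built on the new grid lies in $\mathcal A_P(h)$ and has error at most $1/(2P)+\omega_{f'}(h)$. It belongs to $\mathcal N_N^L(B)$ by Theorem~\ref{thm:deep}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
On arbitrary grids, the expressive power of a ReLU DNN is governed by its number of parameters if the weights are free, and by its number of neurons if they are bounded. Between these two counts, the admissible segment length for deep networks is $(NB)^{-\Theta(NL^2)}$, with leading constant $1$ in the exponent when $L\to\infty$ and $P=o(N^2L)$. Each of the $NL$ neurons accounts for one range of length scales, and the ratio of the endpoints of that range is about $(NB)^L$. Three hidden layers already attain this order, and two do not.

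Several cases are not settled here. We have not determined the leading constant when $L$ is fixed or when $P$ is comparable to $N^2L$. For small depth, our constructions assume that $B$ exceeds a fixed power of $N$. In higher dimensions, the lower bounds persist by restriction to a line, and it would be interesting to know whether they are attained for linear finite element functions on strongly graded meshes.

\end{document}
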